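\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AB}{\texttt{AB-SID}}
\newcommand{\TS}{\texttt{TS-SID}}

\title{Optimal Error Rates for Gaussian Process Active Learning\\ Under Self-Induced Boltzmann Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study active learning of a Gaussian process $f$ when squared error is weighted by the unknown Boltzmann distribution $P_f\propto e^{\lambda f+b}$. Qing, Moss and Sachs proposed two algorithms for this problem. They bounded the error after $T$ queries by $e^{O(|\lambda|\sqrt{\log T})}\log T\,(\gamma_T/T+(MT)^{-1/2})$, where $\gamma_T$ is the information gain and $M$ is the number of Monte Carlo samples per step. We prove that the same algorithms have error $O(\gamma_T/T)$, in probability and in expectation, already for $M=1$ and without stationarity or differentiability of the kernel. The constant is polynomial in $\lambda$, and for Mat\'ern kernels no method has a better rate. We then go below the information gain. Once its mean-variance constraint is removed, the closed-form algorithm comes within a constant factor of the best design for the realized $P_f$, after a burn-in that is polynomial in $\lambda$ for standard kernels. A lower bound for all adaptive methods shows that this benchmark determines the order of the optimal Bayes risk.
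\end{abstract}

\section{Introduction}

A surrogate for an expensive function often has to be accurate only where the function is large, or only where it is small. A potential energy model, for example, is used on the configurations that its own Boltzmann distribution makes likely. \citet{qing} formalized this task as \textit{active learning under a self-induced distribution} (SIDAL). Their Gaussian process (GP) algorithms, \texttt{AB-SID-iVAR} and \texttt{TS-SID-iVAR}, reduce the posterior variance integrated against a surrogate for the unknown distribution.

Their main result (Theorem 4.1 there) concerns stationary, four times differentiable kernels. It bounds the terminal mean squared error (MSE), with probability $1-\delta$, by
\begin{equation}\label{eq:old}
e^{2(\kappa+2)|\lambda|(\beta_T^{1/2}+\epsilon_T)}\left(\frac{C_1\beta_T\gamma_T}{T}+\beta_T\epsilon_{\rm MC}+2\beta_T^{1/2}\epsilon_T+\epsilon_T^2\right),
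\quad
\epsilon_{\rm MC}=\frac{2\log\frac4\delta}{3T}+\sqrt{\frac{\log\frac4\delta}{2MT}}.
\end{equation}
Here $\kappa\in\{1,2\}$, $\beta_T$ is of order $\log(T/\delta)$, and $\epsilon_T$ is a discretization error. The prefactor is exponential in $|\lambda|$ and diverges with $T$. For fixed $M$ the bound cannot beat $T^{-1/2}$. It also shows no benefit from a concentrated target, although that benefit motivates the algorithms. We address all three points. Related work, including the origin of our tools, is discussed in Appendix~\ref{app:related}.

\medskip\noindent\textbf{Contributions} Our results are the following.
\begin{itemize}
\item For the unchanged algorithms we replace \eqref{eq:old} by $O(\gamma_T/T)$ for every $M\ge1$, under weaker assumptions (Theorems~\ref{thm:hp} and~\ref{thm:avg}). This rate is optimal for Mat\'ern kernels (Corollary~\ref{cor:rate}).
\item At the price of two logarithms we obtain a bound that does not depend on $\lambda$ at all (Theorem~\ref{thm:free}). We also show that a prefactor polynomial in both $\lambda$ and $\log(1/\delta)$ is impossible for these algorithms (Proposition~\ref{prop:delta}).
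\item We prove a finite-sample oracle inequality for \texttt{AB-SID-iVAR} without its constraint (Theorem~\ref{thm:oracle}) and a matching Bayesian lower bound for all methods (Theorem~\ref{thm:lower}). For a Mat\'ern-$\nu$ path with a quadratic maximum, the resulting error is $O((\lambda^{d/2}T)^{-2\nu/(2\nu+d)})$, which \emph{decreases} with $\lambda$.
\end{itemize}

\section{Preliminaries}

\subsection{Gaussian Processes}

Let $f\sim\mathcal{GP}(0,k)$ on $\X$, with $k(x,x)\le1$. At step $t=0,\dots,T-1$ the learner chooses $x_{t+1}$ and observes $f(x_{t+1})$ with independent $\mathcal N(0,\tau^2)$ noise, where $\tau>0$. The $\sigma$-algebra $\F_t$ contains the first $t$ observations and the internal randomness used to choose them, and $\E_t=\E[\,\cdot\mid\F_t]$. Given $\F_t$, the function $f$ is a GP with mean $\mu_t$, covariance $k_t$ and variance $\sigma_t^2$. We write $r_t=f-\mu_t$, and $Q(g)=\int g\,dQ$ for a finite measure $Q$. A query at $x$ lowers $Q(\sigma_t^2)$ by
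\[
\Delta_t(x;Q)=\frac{Q(k_t(x,\cdot)^2)}{\tau^2+\sigma_t^2(x)},\qquad\text{and we put}\quad \Delta_t^*(Q)=\max_x\Delta_t(x;Q).
\]

Let $\gamma_n=\max\frac12\log\det(I+\tau^{-2}K_n)$, the maximum being over Gram matrices of $n$ points. Put $\Gamma_n=C_1\gamma_n$ with $C_1=2/\log(1+\tau^{-2})$. By Lemmas 5.3 and 5.4 of \citet{srinivas}, every query sequence satisfies
\begin{equation}\label{eq:info}
\sum_{t<n}\sigma_t^2(x_{t+1})\le\Gamma_n .
\end{equation}
In particular, $n$ steps of uncertainty sampling give a deterministic design whose posterior variance is at most $\Gamma_n/n$ everywhere.

For a probability measure $\xi$ on $\X$, the variance left by $n$ queries allocated according to $\xi$ is
\begin{equation}\label{eq:var}
\sigma^2_{n,\xi}(z)=\sup_{h\ne0}\frac{h(z)^2}{\|h\|_k^2+n\tau^{-2}\xi(h^2)},
\end{equation}
where $h$ ranges over the reproducing kernel Hilbert space (RKHS) of $k$. In that space $k_t(\cdot,z)=\Lambda_t^{-1}k(\cdot,z)$, where $\Lambda_t=I+\tau^{-2}\sum_{i\le t}k(\cdot,x_i)\otimes k(\cdot,x_i)\succeq I$. It follows that $\sigma_t^2=\sigma_{t,\xi}^2$ when $\xi$ is the empirical measure of the queries, and that $\|k_t(\cdot,z)\|_k^2\le\sigma_t^2(z)$.

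\subsection{Regularity Assumptions}

\begin{assumption}[Continuity]\label{ass:cont}
$\X$ is a compact metric space with a finite reference measure $dx$. The kernel and the sample paths of $f$ are continuous, and $\int k(x,x)\,dx>0$.
\end{assumption}

This covers the setting of \eqref{eq:old}, Mat\'ern-$\nu$ kernels for every $\nu>0$, and every nonzero kernel on a finite pool, such as the Tanimoto kernel.

\section{Problem Setting and Performance Analysis}

\begin{assumption}[Boltzmann Target]\label{ass:target}
The target is $P_f=m/m(\X)$, where $m(dx)=e^{\lambda f(x)+b(x)}dx$. The number $\lambda\ne0$ and the bounded measurable function $b$ are known.
\end{assumption}

Both assumptions are in force throughout. The loss of an estimator $\hat f$ is $\Loss(\hat f)=P_f((f-\hat f)^2)$. Averaging over the posterior before or after normalization gives
\[
a_t=\E_t m=e^{\lambda\mu_t+\lambda^2\sigma_t^2/2+b}\,dx,\qquad q_t=\frac{a_t}{a_t(\X)},\qquad \bar P_t=\E_tP_f .
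\]
The true weights are recovered through
\begin{equation}\label{eq:w}
w_t=\frac{dm}{da_t}=e^{\lambda r_t-\lambda^2\sigma_t^2/2},\qquad \frac{dP_f}{dq_t}=\frac{w_t}{q_t(w_t)} .
\end{equation}

The prefactor in \eqref{eq:old} comes from bounding density ratios uniformly over $\X$. We control only their integrals. Our first lemma compares the error with the variance under $P_f$ itself, in both directions.

\begin{lemma}[Posterior-Averaged MSE and Variance]\label{lem:ibp}
For every $\F_t$-measurable estimator $\hat f$,
\[
\E_t\Loss(\mu_t)\le\E_tP_f(\sigma_t^2+4\lambda^2\sigma_t^4),
\qquad
\E_t\Loss(\hat f)\ge\frac{\E_tP_f(\sigma_t^2)}{1+\lambda^2\max_x\sigma_t^2(x)} .
\]
\end{lemma}

The second lemma bounds the \emph{terminal} error by the weighted variance at any earlier stopping time, so a single favorable step is enough. Define
\[
K(\delta)=\min_{p\ge1}\,4(p+4\lambda^2p^2)\,e^{2(p-1)\lambda^2}\delta^{-1/p}.
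\]

\begin{lemma}[Stopped Change of Measure]\label{lem:tail}
Let $\rho\le T$ be a stopping time and let $H\subset\X$ be an $\F_\rho$-measurable set. Let $(Q,\bar Q)$ be either $(m,a_\rho)$ or $(P_f,\bar P_\rho)$. Then, with probability at least $1-\delta$,
\[
Q\big(\one_H(\sigma_\rho^2+r_T^2)\big)\le K(\delta)\,\bar Q(\one_H\sigma_\rho^2).
\]
Moreover, $K(\delta)\le4(1+4\lambda^2)/\delta$, and $K(\delta)\le131\,Le^{4|\lambda|\sqrt L}$ whenever $L\ge\max\{1,\log(1/\delta)\}$.
\end{lemma}

To measure adaptation to the target we use the \textit{oracle variance}
\[
\V_n(Q)=\inf_\xi Q(\sigma^2_{n,\xi}).
\]
No $n$ queries achieve a smaller integrated variance, even when they are chosen with knowledge of $Q$. The functional $\V_n$ is monotone and positively homogeneous in $Q$. By \eqref{eq:var} and $\xi(h^2)\le\|h\|_k^2$,
\begin{equation}\label{eq:V}
n\V_n(Q)\ \text{is nondecreasing in }n,\qquad
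\frac{Q(\sigma_0^2)}{1+n\tau^{-2}}\le\V_n(Q)\le Q(\X)\frac{\Gamma_n}{n}.
\end{equation}
When the current variance is far above the oracle variance, some query makes substantial progress.

\begin{lemma}[One-Step Progress]\label{lem:gain}
Suppose that $\sigma_t^2\le\eta$ on $\X$, and let $c=\tau^2/(\tau^2+\eta)$. For every finite measure $Q$ and every $n\ge1$,
\[
Q(\sigma_t^2)^2\le\V_n(Q)\Big(Q(\sigma_t^2)+\frac nc\Delta_t^*(Q)\Big).
\]
If $Q$ is carried by $\{\sigma_t^2>\theta\}$ and $\Gamma_n/n\le\theta/2$, then $\Delta_t^*(Q)\ge c\,Q(\sigma_t^2)/n$.
\end{lemma}

\section{Methodology}

\subsection{Algorithms}

The integrated variance reduction (iVAR) rule of \citet{qing} maximizes $\Delta_t(x;\tilde p_t)$ over a \emph{potential set}. The surrogate is $\tilde p_t=q_t$ for \AB{}. For \TS{} it is $\tilde p_t=P_{\tilde f_t}$, where $\tilde f_t$ is a fresh posterior draw. We analyze two potential sets.

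\paragraph{Mean threshold.} This is the original choice, $\{x:\sigma_t^2(x)\ge\hat s_t\}$, where $\hat s_t$ is the average of $\sigma_t^2$ over $M$ independent draws from $\tilde p_t$. Our upper bounds use only that $x_{t+1}$ lies in this set, that $\hat s_t\in[0,1]$, and that $\hat s_t$ is conditionally unbiased for $\tilde p_t(\sigma_t^2)$. They therefore cover every $M\ge1$ as well as the exact threshold.

\paragraph{Fixed threshold $\eta\in(0,1]$.} As long as $\{\sigma_t^2>\eta\}$ is nonempty, query any of its points. Afterwards, maximize $\Delta_t(x;q_t)$ over all of $\X$. Ties and free choices are resolved by a fixed measurable rule. For $\eta=1$ this is \texttt{AB-SID-iVAR} with no constraint and no tuning parameter. That variant appears in the ablation study of \citet{qing}, without a guarantee.

\subsection{Theoretical Analysis}

In this subsection the algorithm is \AB{} or \TS{} with the mean threshold and any $M\ge1$. The letter $C$ denotes an absolute constant. All proofs are in Appendix~\ref{app:proofs}.

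\paragraph{High-Probability Guarantee}

\begin{theorem}[High-Probability Terminal MSE]\label{thm:hp}
Let $T\ge1$, $\delta\in(0,1)$ and $L=\log(3/\delta)$. With probability at least $1-\delta$,
\[
\Loss(\mu_T)\le C\min\Big\{\frac{(1+\lambda^2)^2}{\delta},\ Le^{5|\lambda|\sqrt L}\Big\}\cdot\frac{C_1\gamma_T+L}{T}.
\]
\end{theorem}

The prefactor does not depend on $T$, $M$, $b$, the kernel or the dimension. Since $\beta_T\ge2\log(2/\delta)\ge L$, the bound is at most an absolute constant times \eqref{eq:old} for every value of the parameters.

\begin{corollary}[Convergence Rates and Optimality]\label{cor:rate}
Let $\X=[0,1]^d$ with Lebesgue measure, and fix $\lambda,b,\tau$ and $\delta$. With probability at least $1-\delta$,
\[
\Loss(\mu_T)=O\big(T^{-\frac{2\nu}{2\nu+d}}\big)\ \ \text{(Mat\'ern-$\nu$)},\qquad
\Loss(\mu_T)=O\Big(\frac{(\log T)^{d+1}}{T(\log\log T)^d}\Big)\ \ \text{(squared exponential)}.
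\]
In the Mat\'ern case there is $c_0>0$ such that, for every $T$, every adaptive design and every estimator $\hat f$, we have $\Loss(\hat f)\ge c_0T^{-2\nu/(2\nu+d)}$ with probability at least $1/13$.
\end{corollary}

For instance, with a Mat\'ern-$5/2$ kernel, $d=1$ and constant $M$, the bound \eqref{eq:old} gives $T^{-1/2+o(1)}$, whereas the true order is $T^{-5/6}$.

\paragraph{Average Guarantee}

\begin{theorem}[Bayesian Terminal MSE]\label{thm:avg}
For every $T\ge1$,
\[
\E\Loss(\mu_T)\le(1+4\lambda^2)\frac{C_1\gamma_T}{T}\quad(\TS),\qquad
\E\Loss(\mu_T)\le(1+4\lambda^2)(2+6\lambda^2)\frac{C_1\gamma_T}{T}\quad(\AB).
\]
\end{theorem}

The corresponding bound of \citet{qing} has a factor $e^{2\lambda^2+O(|\lambda|\sqrt{\log T})}$ and retains $\epsilon_{\rm MC}$.

\paragraph{Dependence on Temperature and Confidence}
Given a uniform confidence band, $\lambda$ can be eliminated.

\begin{theorem}[Temperature-Free Terminal MSE]\label{thm:free}
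Let $\beta\ge1$ and $\zeta\ge0$. Suppose that, with probability at least $1-\delta/2$, we have $|r_t|\le\beta^{1/2}\sigma_t+\zeta$ on $\X$ for all $t\le T$. Then, with probability at least $1-\delta$,
\[
\Loss(\mu_T)\le\frac{C\beta}{\delta}\Big(\frac{\beta C_1\gamma_T}{T}+\zeta^2\Big).
\]
\end{theorem}

In the setting of \eqref{eq:old}, the hypothesis is the confidence event used there, with $(\beta,\zeta)=(\beta_T,\epsilon_T)$. For fixed $\delta$ the error is then $O(\gamma_T\log^2T/T)$ uniformly in $\lambda$, including the optimization limit $|\lambda|\to\infty$. In contrast, the minimum in Theorem~\ref{thm:hp} reflects a real rare event.

\begin{proposition}[Necessity of the Confidence Factor]\label{prop:delta}
For all large $T$ there is a two-point instance with $\lambda=\sqrt{\log T}$ on which both algorithms, with any $M\le T$, have $\Loss(\mu_T)\ge50\log T$ with probability greater than $\delta=T^{-52}$.
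\end{proposition}

On this instance $C_1\gamma_T+L=O(\log T)$. Any valid prefactor must therefore be of order at least $T=\delta^{-1/52}=\exp(\lambda\sqrt{\log(1/\delta)/52})$.

\subsection{Beyond the Information Gain}

The rate $\gamma_T/T$ does not depend on where $P_f$ puts its mass. The mean threshold can prevent any better guarantee, because it may force nearly uniform exploration.

\begin{proposition}[Cost of the Mean Threshold]\label{prop:mean}
For all integers $T\ge J\ge1$ there is an instance with $J+1$ points, $\tau=1$ and $|\lambda|\le1$ with the following property. Both algorithms, run with the exact mean threshold, satisfy $P_f(\sigma_T^2)\ge\frac J{72}\V_T(P_f)$ with probability at least $0.9$.
\end{proposition}

Without that threshold, the algorithm competes with an oracle that knows $P_f$. Put
\[
c=\frac{\tau^2}{\tau^2+\eta},\qquad R_\eta=\frac1{1-e^{-c}}\le2+\frac{\eta}{\tau^2}.
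\]

\begin{theorem}[Oracle Inequality]\label{thm:oracle}
Run \texttt{AB-SID-iVAR} with fixed threshold $\eta\in(0,1]$. For $\varepsilon\in(0,1/36]$ and $\delta\in(0,1)$, let
\[
\theta=\frac{\varepsilon^2}{15\lambda^2\log(1/(\varepsilon\delta))}.
\]
Assume that $\varepsilon T\ge\max\{1,\Gamma_T/\eta\}$. If $\eta>\theta$, assume also that some integer $N\ge1$ with $\Gamma_N/N\le\theta/2$ satisfies
\begin{equation}\label{eq:burn}
T\ge\frac{N}{c\,\varepsilon^2}\max\Big\{\frac{\Gamma_T}{\tau^2},\ 2K(\varepsilon\delta)\log(1+T\tau^{-2})\Big\}.
\end{equation}
Then, with probability at least $1-\delta$,
\[
P_f(\sigma_T^2)\le\frac{R_\eta}{1-18\varepsilon}\,\V_T(P_f)
\qquad\text{and}\qquad
\Loss(\mu_T)\le24R_\eta\log(4/\delta)\,\V_T(P_f).
\]
\end{theorem}

The constants in the conclusion are free of $\lambda$, and $\V_T(P_f)\le C_1\gamma_T/T$ always holds. If $\gamma_n=O(n^{1-a})$ for some $a\in(0,1)$, the hypotheses hold once $T$ exceeds a polynomial in $|\lambda|$, $1/\delta$, $1/\varepsilon$ and $1/\eta$. With the choice $\eta=\min\{1,\theta\}$ and fixed $\varepsilon$, they reduce to $T\gtrsim1+(1+\lambda^2\log(e/\delta))\Gamma_T$.

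No method can improve on the benchmark on average. Let $\Loss_T^*$ be the infimum of $\E\Loss(\hat f)$ over all adaptive designs with $T$ queries and all estimators.

\begin{theorem}[Lower Bound for All Methods]\label{thm:lower}
For all integers $T,n\ge1$,
\[
\Loss_T^*\ge\frac{\E\,\V_T(P_f)}{(1+n/T)(1+\lambda^2\Gamma_n/n)} .
\]
\end{theorem}

\begin{corollary}[Optimal Order and Target-Dependent Rates]\label{cor:oracle}
Consider the algorithm of Theorem~\ref{thm:oracle}.
\begin{enumerate}
\item[(i)] If $\gamma_n=O(n^{1-a})$ for some $a\in(0,1)$, then $\E\Loss(\mu_T)\le(R_\eta+o(1))\Loss_T^*$ as $T\to\infty$ with the other parameters fixed. Both sides are of order $\E\,\V_T(P_f)$.
\item[(ii)] For the squared exponential kernel on $[0,1]^d$, $\V_T(P_f)=O\big((\log T/\log\log T)^d/T\big)$ uniformly in $f$ and $\lambda$.
\item[(iii)] For the Mat\'ern-$\nu$ kernel on $[0,1]^d$ with Lebesgue measure, suppose the realized path satisfies $c_1|x-x^*|^2\le f(x^*)-f(x)\le c_2|x-x^*|^2$ on $\X$ for some $x^*\in\X$ and $c_1,c_2>0$. Then, for $\lambda\ge1$ and $T\ge\lambda^\nu$,
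\[
\V_T(P_f)\asymp(\lambda^{d/2}T)^{-\frac{2\nu}{2\nu+d}},
\]
with constants independent of $\lambda$ and $T$.
\end{enumerate}
\end{corollary}

Part (ii) gains a further factor $\log T$ over Corollary~\ref{cor:rate}. The condition in (iii) holds for a $C^2$ path whose maximum is unique, interior and nondegenerate. After the burn-in, concentration of the target then multiplies the effective budget by $\lambda^{d/2}$.

\section{Conclusions}

The algorithms of \citet{qing} attain the rate $\gamma_T/T$ with a single Monte Carlo sample for the threshold. At any fixed confidence level, their dependence on the inverse temperature is at most polynomial. The mean threshold can obstruct adaptation to the target. Without it, the closed-form rule attains the order of the optimal Bayes risk for every kernel whose information gain is polynomially sublinear. Appendix~\ref{app:limit} lists what remains open.

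\appendix

\section{Related Works}\label{app:related}

The problem, both surrogates and the acquisition rule are due to \citet{qing}. They also study fixed-threshold heuristics, which fall back on uncertainty sampling where ours falls back on iVAR. Uncertainty sampling combined with a confidence band gives error $O(\beta_T\gamma_T/T)$ under any target \citep[cf.][]{vakili}, and \citet{takenoDR} treat ambiguity sets of targets. These bounds keep the factor $\beta_T$ and do not adapt to $P_f$. \citet{huang} arrive at the weights $a_t$ from an unnormalized loss.

In surrogate-based inference, \citet{lartaud} prove consistency of a posterior-weighted design, building on \citet{bect}. \citet{li} uses $\bar P_t$ as a design measure and bounds the expected total variation error of the resulting posterior approximation. Our results concern the weighted MSE, its dependence on temperature, and comparison with the best design for the realized target.

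For a known, fixed target in linear regression, \citet{mussmann} proved an approximation ratio for the risk of the greedy rule, and we do not claim that case. Lemma~\ref{lem:gain} expresses the classical concavity of the reciprocal A-criterion \citep{pukelsheim}. The recursion that produces $R_\eta$ follows \citet{nemhauser}. The new part of Theorem~\ref{thm:oracle} is the finite-sample treatment of unknown, changing weights, which may remain badly wrong on part of $\X$.

Among our other tools, the posterior-matching argument for \TS{} is that of \citet{russo}. The lower bound in Lemma~\ref{lem:ibp} is a van Trees argument \citep{gill}. Proposition~\ref{prop:delta} is in the spirit of the polynomial dependence on $1/\delta$ found by \citet{takenoTS} for the regret of GP Thompson sampling. The sharp kernel-specific bounds on information gain and effective dimension are from \citet{janz}.

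\section{Theoretic Analysis}\label{app:proofs}

We use three standard facts about a centered continuous GP $r$ with covariance $k_t$ and a standard normal variable $G$ \citep{janson,ledoux}.
\begin{itemize}
\item \emph{Integration by parts.} Let $DF$ be the derivative of a smooth functional $F(r)$ in the direction $k_t(\cdot,z)$. If $F$ and $DF$ grow at most exponentially in $\|r\|_\infty$, then $\E[r(z)F]=\E[DF]$.
\item \emph{Herbst's argument.} If $F$ is $\ell$-Lipschitz along the RKHS of $k_t$, the logarithmic Sobolev inequality gives $\frac{d}{dp}(p^{-1}\log\E e^{pF})\le\ell^2/2$. Hence $\|e^F\|_p\le e^{(p-1)\ell^2/2}\,\E e^F$ for $p\ge1$.
\item \emph{Hypercontractivity.} We have $\|G^2\|_p\le2p-1$ for $p\ge1$, and $\|e^{uG-u^2/2}-1\|_p^2\le e^{(p-1)u^2}-1$ for $p\ge2$.
\end{itemize}

\subsection{Lemma~\ref{lem:ibp}}
\begin{proof}
Condition on $\F_t$ and fix $z$. Write $r=r_t(z)$ and $\sigma=\sigma_t(z)$, and let $\varphi$ be the density of $P_f$ at $z$. Then $D\varphi=\varphi S$, where
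\[
S=\lambda\big(\sigma^2-P_f(k_t(\cdot,z))\big),\qquad DS=-\lambda^2\operatorname{Var}_{P_f}(k_t(\cdot,z)).
\]
Put $U=r-S$. Integration by parts applied to $\varphi F$ gives $\E_t[\varphi UF]=\E_t[\varphi\,DF]$. Take first $F=g:=f(z)-\hat f(z)$ and then $F=U$. Since $|k_t(x,z)|\le\sigma\sigma_t(x)$, we obtain
\[
\E_t[\varphi Ug]=\sigma^2\E_t\varphi,\qquad
\sigma^2\E_t\varphi\le\E_t[\varphi U^2]\le\sigma^2\big(1+\lambda^2\max_x\sigma_t^2(x)\big)\E_t\varphi .
\]
Cauchy--Schwarz yields $\E_t[\varphi g^2]\ge\sigma^2\E_t\varphi/(1+\lambda^2\max_x\sigma_t^2(x))$. Integrating over $z$ proves the lower bound.

For the upper bound take $\hat f=\mu_t$, so that $g=r$. The identity $r^2=2rU-U^2+S^2$ gives
\[
\E_t[\varphi r^2]\le\sigma^2\E_t\varphi+\E_t[\varphi S^2].
\]
We have $S^2\le2\lambda^2\sigma^2(\sigma^2+P_f(\sigma_t^2))$. Integrate over $z$ and use $P_f(\sigma_t^2)^2\le P_f(\sigma_t^4)$.
\end{proof}

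\subsection{Lemma~\ref{lem:tail}}
\begin{proof}
Work on $\{\rho=t\}$, with all norms conditional on $\F_t$. Let $W=dQ/d\bar Q$, so that $\E_tW(z)=1$. As a function of $f$, $\log W(z)$ is $2|\lambda|$-Lipschitz in the supremum norm. The RKHS norm of $k_t$ dominates that norm because $\sigma_t\le1$. Herbst's argument therefore gives $\|W(z)\|_p\le e^{2(p-1)\lambda^2}$.

Given $\F_T$, the variable $r_T(z)$ is centered Gaussian with variance at most $\sigma_t^2(z)$. Hence $\|\sigma_t^2(z)+r_T(z)^2\|_p\le2p\,\sigma_t^2(z)$.

Let $p_1=p+1/(4\lambda^2)$ and $p_2=p+4\lambda^2p^2$, so that $1/p_1+1/p_2=1/p$. The inequalities of Minkowski and H\"older give
\[
\big\|Q(\one_H(\sigma_t^2+r_T^2))\big\|_p\le\int_H\|W\|_{p_1}\|\sigma_t^2+r_T^2\|_{p_2}\,d\bar Q\le2\sqrt e\,p_2\,e^{2(p-1)\lambda^2}\,\bar Q(\one_H\sigma_t^2).
\]
Since $2\sqrt e\le4$, Markov's inequality for the $p$-th power proves the first claim.

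The choice $p=1$ gives the first bound on $K$. For the second, take $p=1+L/(1+|\lambda|\sqrt L)$. Then $p\le2L$ and $p|\lambda|\le(1+|\lambda|)\sqrt L$, so $p_2\le6L(1+|\lambda|)^2\le12Le^{|\lambda|\sqrt L}$. Also $2(p-1)\lambda^2\le2|\lambda|\sqrt L$ and $\delta^{-1/p}\le e^{1+|\lambda|\sqrt L}$. Thus $K(\delta)\le48e\,Le^{4|\lambda|\sqrt L}$.
\end{proof}

\subsection{Lemma~\ref{lem:gain}}
\begin{proof}
Taking $h=k_t(\cdot,z)$ in \eqref{eq:var} gives
\[
\sigma_t^4(z)\le\sigma_{n,\xi}^2(z)\big(\sigma_t^2(z)+n\tau^{-2}\xi(k_t(\cdot,z)^2)\big).
\]
Take square roots, integrate against $Q$ and apply Cauchy--Schwarz. For every $x$ we have $\tau^{-2}Q(k_t(x,\cdot)^2)\le\Delta_t^*(Q)/c$. Fubini's theorem and the infimum over $\xi$ then give the first claim. Under the additional hypotheses, \eqref{eq:V} gives $\V_n(Q)\le\theta Q(\X)/2\le Q(\sigma_t^2)/2$. Substituting this proves the second claim.
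\end{proof}

\subsection{Theorems~\ref{thm:hp}, \ref{thm:avg} and~\ref{thm:free}}

Let $s_t=\E_t\hat s_t$. For \AB{} we have $s_t=q_t(\sigma_t^2)$. For \TS{} we have $s_t=\bar P_t(\sigma_t^2)$, because $\tilde f_t$ and $f$ have the same conditional law. The selection rule and \eqref{eq:info} give
\begin{equation}\label{eq:sum}
\sum_{t<T}\hat s_t\le\Gamma_T,\qquad\text{and hence}\qquad\sum_{t<T}\E s_t\le\Gamma_T .
\end{equation}

For \AB{} we need two estimates on the normalizer $Y_t=q_t(w_t)$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\log Y_t\ge\lambda q_t(r_t)-\lambda^2s_t/2,
\end{equation}
where $q_t(r_t)$ is conditionally centered Gaussian with variance at most $q_t(\sigma_t)^2\le s_t$. Next, $\E_t(1-w_t)_+^2\le\min\{1,e^{\lambda^2\sigma_t^2}-1\}\le\lambda^2\sigma_t^2/\log2$ pointwise. By convexity and Markov's inequality,
\begin{equation}\label{eq:small}
\Prob(Y_t<1/2\mid\F_t)\le4\,\E_t(1-Y_t)_+^2\le6\lambda^2s_t .
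\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
For \TS{}, $\E_tP_f(\sigma_t^2)=s_t$. For \AB{}, \eqref{eq:w} gives $P_f(\sigma_t^2)\le2q_t(w_t\sigma_t^2)+\one\{Y_t<1/2\}$, so $\E_tP_f(\sigma_t^2)\le(2+6\lambda^2)s_t$ by \eqref{eq:small}. The measure $P_f$ does not change with $t$, and the variances decrease. Therefore
\begin{equation}\label{eq:mono}
P_f(\sigma_T^2)\le\frac1T\sum_{t<T}P_f(\sigma_t^2).
\end{equation}
Take expectations and use \eqref{eq:sum}. Then apply Lemma~\ref{lem:ibp} with $\sigma_T^4\le\sigma_T^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
Both entries of the minimum are deterministic, so it suffices to prove each bound separately. The first follows from Theorem~\ref{thm:avg} and Markov's inequality.

For the second, note that $e^{-x}\le1-x/2$ on $[0,1]$, so $\E_te^{-\hat s_t}\le e^{-s_t/2}$. Iterating gives $\E\exp\sum_{t<T}(s_t/2-\hat s_t)\le1$. By \eqref{eq:sum} and Markov's inequality, with probability at least $1-\delta/3$,
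\[
\frac1T\sum_{t<T}s_t\le v:=\frac{2(\Gamma_T+L)}{T}.
\]
Let $\rho$ be the first $t<T$ with $s_t\le v$, and let $\rho=T$ if there is none. This is a stopping time, and $\Prob(\rho<T)\ge1-\delta/3$. Put $K=K(\delta/3)$. We apply Lemma~\ref{lem:tail} with $H=\X$ in three cases.

\emph{\TS.} The pair $(P_f,\bar P_\rho)$ gives $\Loss(\mu_T)\le Kv$ with probability at least $1-2\delta/3$.

\emph{\AB{} with $\lambda^2Lv\le1$.} The pair $(m,a_\rho)$ gives $\Loss(\mu_T)\le Kv/Y_\rho$ on $\{\rho<T\}$, outside an event of probability $\delta/3$. By \eqref{eq:jensen} and the Gaussian tail bound, outside a further event of probability $\delta/3$ we have on $\{\rho<T\}$
\[
\log Y_\rho\ge-|\lambda|\sqrt{2vL}-\lambda^2v/2\ge-2 .
\]
Hence $\Loss(\mu_T)\le e^2Kv$ with probability at least $1-\delta$.

\emph{\AB{} with $\lambda^2Lv>1$.} The pair $(P_f,\bar P_0)$ at time $0$ gives $\Loss(\mu_T)\le K\le\lambda^2L\,Kv$ with probability at least $1-\delta/3$.

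Finally, $\max\{e^2,\lambda^2L\}\le e^{2+|\lambda|\sqrt L}$ and $K\le131\,Le^{4|\lambda|\sqrt L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $E$ be the confidence event. We claim that
\begin{equation}\label{eq:claim}
\E[\one_EP_f(\sigma_t^2)]\le(24\beta+30)\,\E s_t+2\zeta^2 .
\end{equation}
For \TS{} this follows from $\E P_f(\sigma_t^2)=\E s_t$. For \AB{}, nonnegativity of relative entropy gives
\[
0\le\mathrm{KL}(P_f\|q_t)=P_f(\lambda r_t-\lambda^2\sigma_t^2/2)-\log Y_t .
\]
On $E$ we have $\lambda r_t\le\beta+\lambda^2\sigma_t^2/4+|\lambda|\zeta$. Use \eqref{eq:jensen}, and apply $|\lambda x|\le(1+\lambda^2x^2)/2$ to $x=\zeta$ and to $x=q_t(r_t)$. This gives, on $E$,
\[
P_f(\sigma_t^2)\le\frac{4(\beta+1)}{\lambda^2}+2\big(\zeta^2+q_t(r_t)^2+s_t\big).
\]
We use this bound only on $\{Y_t<1/2\}$, where \eqref{eq:small} cancels the factor $\lambda^{-2}$. That event contributes at most $(24\beta+28)\E s_t+2\zeta^2$ to \eqref{eq:claim}. Its complement contributes at most $2\E q_t(w_t\sigma_t^2)=2\E s_t$. This proves the claim.

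By \eqref{eq:mono}, \eqref{eq:sum} and Markov's inequality, $\one_EP_f(\sigma_T^2)\le\frac2\delta(54\beta\Gamma_T/T+2\zeta^2)$ with probability at least $1-\delta/2$. On $E$ we also have $\Loss(\mu_T)\le2\beta P_f(\sigma_T^2)+2\zeta^2$, and the theorem follows.
\end{proof}

\subsection{Theorem~\ref{thm:oracle}}
\begin{proof}
We track the variance under the true unnormalized weight $m$. Define
\[
\Phi_t=m(\sigma_t^2),\quad \Omega=\V_T(m),\quad H_t=\{\sigma_t^2>\theta\},\quad B_t=m\big(\one_{H_t}(\sigma_t^2+r_T^2)\big),\quad K=K(\varepsilon\delta).
\]
Both $\Phi_t$ and $B_t$ are nonincreasing in $t$. By \eqref{eq:V}, $\Phi_T\ge\Omega\ge\Phi_0/(1+T\tau^{-2})>0$.

\emph{Part 1: the weights are accurate outside $H_t$.}
Let $p=\log(1/(\varepsilon\delta))\ge2$. For $z\notin H_t$, hypercontractivity gives, conditionally on $\F_t$,
\[
\|w_t(z)-1\|_p^2\le e^{\varepsilon^2/15}-1\le2\varepsilon^2/15\le(\varepsilon/e)^2 .
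\]
Let $h\ge0$ be a bounded $\F_t$-measurable function. By the inequalities of Minkowski and Markov,
\begin{equation}\label{eq:low}
a_t\big(\one_{H_t^c}|w_t-1|\,h\big)\le\varepsilon\,a_t(\one_{H_t^c}h)
\end{equation}
holds with probability at least $1-e^{-p}=1-\varepsilon\delta$.

\emph{Part 2: most steps are good.}
Call a step $t<T$ \emph{good} if the following hold:
\begin{enumerate}
\item[(a)] $\sigma_t^2\le\eta$ on $\X$;
\item[(b)] $H_t=\emptyset$ or $\sigma_t^2(x_{t+1})\le\varepsilon c\tau^2/N$;
\item[(c)] \eqref{eq:low} holds for $h=\sigma_t^2$ and for $h=k_t(x_{t+1},\cdot)^2$;
\item[(d)] $B_t\le K\,a_t(\one_{H_t}\sigma_t^2)$.
\end{enumerate}
If (a) fails, then $\sigma_t^2(x_{t+1})>\eta$. By \eqref{eq:info} this happens at most $\Gamma_T/\eta\le\varepsilon T$ times. If $\eta\le\theta$, then (a) implies $H_t=\emptyset$, and $N$ is not needed anywhere in the proof. Otherwise (b) fails at most $N\Gamma_T/(\varepsilon c\tau^2)\le\varepsilon T$ times, by \eqref{eq:info} and \eqref{eq:burn}.

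The query $x_{t+1}$ is $\F_t$-measurable. By Part 1 and Lemma~\ref{lem:tail}, the expected number of steps that violate (c) or (d) is at most $3\varepsilon\delta T$. Hence, on an event $E$ of probability at least $1-\delta/2$, there are at most $6\varepsilon T$ such steps. On $E$, all but $8\varepsilon T$ steps are good.

\emph{Part 3: in a good step, the predicted reduction is realized.}
By (a), the query maximizes the acquisition over $\X$. Put $A_t=\Delta_t(x_{t+1};a_t)=\Delta_t^*(a_t)$. If $H_t\ne\emptyset$, Lemma~\ref{lem:gain} applied to $\one_{H_t}a_t$ gives
\begin{equation}\label{eq:high}
A_t\ge\frac cN\,a_t(\one_{H_t}\sigma_t^2).
\end{equation}
By (b) and $k_t(x,z)^2\le\sigma_t^2(x)\sigma_t^2(z)$, it follows that
\[
\Delta_t(x_{t+1};\one_{H_t}a_t)\le\tau^{-2}\sigma_t^2(x_{t+1})\,a_t(\one_{H_t}\sigma_t^2)\le\varepsilon A_t .
\]
This bound is trivial when $H_t=\emptyset$. So at least $(1-\varepsilon)A_t$ of the predicted reduction comes from $H_t^c$, and (c) yields
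\begin{equation}\label{eq:real}
\Phi_t-\Phi_{t+1}=\Delta_t(x_{t+1};m)\ge(1-\varepsilon)\Delta_t(x_{t+1};\one_{H_t^c}a_t)\ge(1-\varepsilon)^2A_t .
\end{equation}

\emph{Part 4: the set $H_t$ rarely matters.}
Call a good step \emph{regular} if $B_t\le\varepsilon\Phi_t$. In a good step that is not regular we have $H_t\ne\emptyset$. Then \eqref{eq:real}, \eqref{eq:high} and (d) give
\[
\Phi_t-\Phi_{t+1}\ge\frac{cB_t}{2NK}\ge\frac{\varepsilon c}{2NK}\,\Phi_t .
\]
Since $\Phi_0/\Phi_T\le1+T\tau^{-2}$, the number of such steps is at most $2NK\log(1+T\tau^{-2})/(\varepsilon c)$. By \eqref{eq:burn} this is at most $\varepsilon T$. On $E$, at least $(1-9\varepsilon)T$ steps are therefore regular.

\emph{Part 5: comparison with the oracle.}
In a regular step let $Q=\one_{H_t^c}\min\{1,w_t\}\,a_t$. Since $Q\le m$, we have $\V_T(Q)\le\Omega$ and $Q(\sigma_t^2)\le\Phi_t$. Since $Q\le a_t$, we have $\Delta_t^*(Q)\le A_t$. By (c) and regularity,
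\[
Q(\sigma_t^2)\ge(1-\varepsilon)\,a_t(\one_{H_t^c}\sigma_t^2)\ge\frac{1-\varepsilon}{1+\varepsilon}\,m(\one_{H_t^c}\sigma_t^2)\ge(1-\varepsilon)^3\Phi_t .
\]
Lemma~\ref{lem:gain} now gives $(1-\varepsilon)^6\Phi_t^2\le\Omega(\Phi_t+TA_t/c)$. Put $u_t=1/\Phi_t$ and $u^*=(1-\varepsilon)^6/\Omega$. By \eqref{eq:real},
\[
u_{t+1}-u_t\ge\frac{\Phi_t-\Phi_{t+1}}{\Phi_t^2}\ge\frac{(1-\varepsilon)^2c}{T}\,(u^*-u_t).
\]
Thus $(u^*-u_t)_+$ never increases, and each regular step multiplies it by at most $1-(1-\varepsilon)^2c/T$.

On $E$, let $t$ be the last regular step. Because $\varepsilon T\ge1$, at least $(1-10\varepsilon)T$ regular steps precede it. Using $1-e^{-xc}\ge x(1-e^{-c})$ for $x\in[0,1]$, we get
\[
u_t\ge u^*\big(1-e^{-(1-\varepsilon)^2(1-10\varepsilon)c}\big)\ge\frac{(1-\varepsilon)^8(1-10\varepsilon)}{R_\eta\Omega}\ge\frac{1-18\varepsilon}{R_\eta\Omega}.
\]
Since $\Phi_T\le\Phi_t$ and $B_T\le B_t\le\varepsilon\Phi_t$, on $E$ we have
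\begin{equation}\label{eq:final}
\Phi_T\le\frac{R_\eta\Omega}{1-18\varepsilon},\qquad B_T\le\frac{\varepsilon R_\eta\Omega}{1-18\varepsilon}.
\end{equation}
Dividing by $m(\X)$ proves the first assertion.

\emph{Part 6: the realized error.}
Let $L'=\log(4/\delta)$, so that $1\le L'\le p$. For $z\notin H_T$, conditionally on $\F_T$,
\[
\|w_T(z)r_T(z)^2\|_{L'}\le\|w_T(z)\|_{2L'}\|r_T(z)^2\|_{2L'}\le4L'e^{\varepsilon^2/15}\sigma_T^2(z).
\]
By Minkowski and Markov, $m(\one_{H_T^c}r_T^2)\le11L'a_T(\one_{H_T^c}\sigma_T^2)$ with probability at least $1-\delta/4$. By \eqref{eq:low}, $a_T(\one_{H_T^c}\sigma_T^2)\le\Phi_T/(1-\varepsilon)$ with probability at least $1-\varepsilon\delta$. These two events and $E$ hold together with probability at least $1-\delta$. On their intersection, \eqref{eq:final} and $\varepsilon\le1/36$ give
\[
m(r_T^2)\le\frac{11L'}{1-\varepsilon}\Phi_T+B_T\le24L'R_\eta\Omega .
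\]
Divide again by $m(\X)$.
\end{proof}

\subsection{Theorem~\ref{thm:lower}}
\begin{proof}
After the $T$ queries of the method, observe $f$ on the deterministic uncertainty sampling design of size $n$. Then $\sigma_{T+n}^2\le\Gamma_n/n$ everywhere. By \eqref{eq:V}, on every realization,
\[
P_f(\sigma_{T+n}^2)\ge\V_{T+n}(P_f)\ge\frac{T}{T+n}\V_T(P_f).
\]
Include any randomness of $\hat f$ in $\F_{T+n}$. Apply the lower bound of Lemma~\ref{lem:ibp} at time $T+n$ and take expectations.
\end{proof}

\subsection{Corollaries~\ref{cor:rate} and~\ref{cor:oracle}}

We first compute the oracle variance for Mat\'ern kernels. Their RKHS on $[0,1]^d$ is the restriction of $H^{\nu+d/2}(\mathbb R^d)$, with a norm equivalent to the quotient norm.

\begin{lemma}[Mat\'ern Oracle Variance]\label{lem:matern}
Let $s\in(0,1]$, $x^*\in\X=[0,1]^d$ and $g(x)=(1+|x-x^*|/s)^{d+1}$. Suppose that a probability measure $P$ has density $\gtrsim s^{-d}$ on a subcube of side $s$, and that $P(g)\lesssim1$. Then $\V_T(P)\asymp(s^d/T)^{2\nu/(2\nu+d)}$ for $T\ge s^{-2\nu}$, with constants independent of $s$ and $T$.
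\end{lemma}
\begin{proof}
Let $\ell=(s^d/T)^{1/(2\nu+d)}$. Then $\ell\le s$ and $T\ell^d/s^d=\ell^{-2\nu}$. We must show that $\V_T(P)\asymp\ell^{2\nu}$.

For the lower bound, fix a smooth $\psi$ supported in the unit ball with $|\psi|\le\psi(0)=1$. The function $h=\psi((\cdot-z)/\ell)$ has $\|h\|_k^2\lesssim\ell^{-2\nu}$. By \eqref{eq:var}, every $\xi$ satisfies
\[
\sigma_{T,\xi}^2(z)\gtrsim\big(\ell^{-2\nu}+T\xi(B(z,\ell))\big)^{-1}.
\]
By Fubini, the average of $\xi(B(z,\ell))$ over $z$ in the subcube is $\lesssim\ell^d/s^d$. Jensen's inequality gives $P(\sigma_{T,\xi}^2)\gtrsim\ell^{2\nu}$.

For the upper bound, let $\xi$ have density proportional to $1/g$. This density is $\gtrsim s^{-d}/g$. Choose a bounded $\chi$ supported on $[0,1/2]^d$ with integral one and with vanishing moments of orders $1,\dots,\lfloor\nu\rfloor$. A suitable polynomial on that cube will do. Then $|1-\hat\chi(\omega)|\lesssim\min\{1,|\omega|^{\lfloor\nu\rfloor+1}\}$. Given $z$, reflect coordinates of $\chi$ so that $z+\ell\operatorname{supp}\chi\subset\X$, and set $\bar h=\int\chi(u)h(z+\ell u)\,du$. Fourier inversion and Cauchy--Schwarz, applied to a minimal extension of $h$, give
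\[
|h(z)-\bar h|^2\lesssim\|h\|_k^2\int\frac{|1-\hat\chi(\ell\omega)|^2}{|\omega|^{2\nu+d}}\,d\omega\lesssim\ell^{2\nu}\|h\|_k^2 .
\]
Since $\ell\le s$, we have $g\lesssim g(z)$ on $z+\ell\operatorname{supp}\chi$. Hence
\[
\bar h^2\lesssim\ell^{-d}s^dg(z)\,\xi(h^2)=\ell^{2\nu}g(z)\,T\xi(h^2).
\]
By \eqref{eq:var}, $\sigma_{T,\xi}^2\lesssim\ell^{2\nu}g$. Integrate against $P$.
\end{proof}

We use three bounds of \citet{janz} on $[0,1]^d$ (their Corollaries 3 and 7 and Table 1). For Mat\'ern-$\nu$, $\gamma_T=O(T^{d/(2\nu+d)})$. For the squared exponential kernel, $\gamma_T=O((\log T)^{d+1}/(\log\log T)^d)$. For the latter kernel, every $n$-point Gram matrix and every $\varrho>0$ also satisfy
\begin{equation}\label{eq:deff}
\operatorname{tr}\big(K_n(K_n+\varrho I)^{-1}\big)\lesssim(l/\log l)^d,\qquad l=\log(e^e+n/\varrho).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The upper bounds follow from Theorem~\ref{thm:hp}. For the lower bound, let $Z=\int(f-\hat f)^2dx$. We may assume $\hat f\in L^2$, since otherwise $Z=\infty$. Lemma~\ref{lem:matern} with $s=1$ gives
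\[
\E_TZ\ge\int\sigma_T^2\,dx\gtrsim T^{-2\nu/(2\nu+d)}.
\]
Every Gaussian variable $X$ satisfies $\E X^4\le3(\E X^2)^2$, so $\E_TZ^2\le3(\E_TZ)^2$. By the Paley--Zygmund inequality, $Z\ge\E_TZ/2$ with probability at least $1/12$. Choose $R$ with $\Prob(\|f\|_\infty>R)\le1/12-1/13$. When $\|f\|_\infty\le R$, we have $\Loss(\hat f)\ge e^{-2|\lambda|R-2\|b\|_\infty}Z$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
(i) Fix $\varepsilon$ and take $\delta=T^{-2}$. We can choose $N=(\log T)^{O(1)}$, and $K(\varepsilon\delta)=T^{o(1)}$ by Lemma~\ref{lem:tail}. So Theorem~\ref{thm:oracle} applies for large $T$. We have $m(\sigma_T^4)\le\theta\Phi_T+B_T$. Use Lemma~\ref{lem:ibp}, then \eqref{eq:final} on $E$ and $\sigma_T\le1$ off $E$. This gives
\[
\E\Loss(\mu_T)\le\frac{1+4\lambda^2(\theta+\varepsilon)}{1-18\varepsilon}\,R_\eta\,\E\V_T(P_f)+\frac{1+4\lambda^2}{T^2}.
\]
By \eqref{eq:V}, $\E\V_T(P_f)\gtrsim1/T$. Letting $T\to\infty$ and then $\varepsilon\to0$ yields $\E\Loss(\mu_T)\le(R_\eta+o(1))\E\V_T(P_f)$. Theorem~\ref{thm:lower} with $n=\lceil\sqrt T\rceil$ gives $\Loss_T^*\ge(1-o(1))\E\V_T(P_f)$.

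(ii) For a probability measure $P$, let $\Sigma_P=\int k(\cdot,x)\otimes k(\cdot,x)\,P(dx)$. The design $\xi=P$ gives
\[
\V_T(P)\le\frac{\tau^2}{T}\operatorname{tr}\big(\Sigma_P(\Sigma_P+\tau^2I/T)^{-1}\big).
\]
If $P$ is the empirical measure of $n$ points, this trace is the left side of \eqref{eq:deff} with $n/\varrho=T/\tau^2$. For general $P$, the law of large numbers provides empirical measures whose operators converge to $\Sigma_P$ in Hilbert--Schmidt norm. Their eigenvalues converge, so the bound passes to $P$ by Fatou's lemma.

(iii) Put $s=\lambda^{-1/2}$. The growth condition gives $m(\X)\asymp s^de^{\lambda f(x^*)}$. The density of $P_f$ thus lies between constant multiples of $s^{-d}e^{-c_2|x-x^*|^2/s^2}$ and $s^{-d}e^{-c_1|x-x^*|^2/s^2}$. Lemma~\ref{lem:matern} applies with a subcube containing $x^*$.
\end{proof}

\subsection{Propositions~\ref{prop:delta} and~\ref{prop:mean}}

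Both examples use counting measure, $\tau=1$ and independent standard normal values of $f$. A point that has been queried $n$ times has posterior variance $1/(1+n)$.

\begin{proof}[Proof of Proposition~\ref{prop:delta}]
Let $\X=\{1,2\}$, $b(1)=0$ and $b(2)=-8\lambda^2$. Consider an auxiliary run that shares the randomness of the algorithm but always queries point $1$. This run is independent of $f(2)$. In it, $f(1)$, $\mu_t(1)$, $\tilde f_t(1)$ and $\tilde f_t(2)$ are centered Gaussians of variance at most one. With probability $1-O(1/T)$, all of them lie in $[-2\lambda,2\lambda]$ for all $t<T$. In that case $\tilde p_t(2)/\tilde p_t(1)\le e^{-4\lambda^2}=T^{-4}$ for both surrogates. Outside a further event of probability $T^{-2}$, all Monte Carlo samples equal $1$.

On the remaining event, point $1$ always lies in the potential set. Its acquisition value $\tilde p_t(1)/((t+1)(t+2))$ exceeds the value $\tilde p_t(2)/2$ of point $2$. By induction, the real run coincides with the auxiliary one.

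Independently, $f(2)\ge10\lambda$ with probability at least $T^{-51}$ for large $T$. Then $P_f(\{2\})\ge1/2$ and $\mu_T(2)=0$, so $\Loss(\mu_T)\ge50\lambda^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
Let $\X=\{0,\dots,J\}$, $b(0)=0$ and $b(j)=-\log(JT)$ for $j\ge1$. The variables $f(j)$, $\mu_t(j)$ and $\tilde f_t(j)$ have second moments at most one, whatever the value of $\lambda$. By Chebyshev's inequality we can choose $|\lambda|$ so small that, with probability at least $0.9$, the true weight and all unnormalized surrogate weights lie within a factor $\sqrt2$ of $e^b$.

On that event $P_f(\X\setminus\{0\})\le2/T$ and $P_f(\{0\})\ge1/3$. Spending all queries on point $0$ shows that $\V_T(P_f)\le3/T$. However, point $0$ lies in the potential set only if
\[
\sigma_t^2(0)\ge\frac{\sum_{j\ge1}\tilde p_t(j)\sigma_t^2(j)}{\sum_{j\ge1}\tilde p_t(j)}\ge\frac1{2J}\sum_{j\ge1}\sigma_t^2(j)\ge\frac{J}{2(J+T)}\ge\frac J{4T},
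\]
where the third inequality is Jensen's. One query at most halves a variance. Hence $\sigma_T^2(0)\ge J/(8T)$, and $P_f(\sigma_T^2)\ge J/(24T)$.
\end{proof}

\section{Limitations and Future Work}\label{app:limit}

All results assume a correctly specified prior and positive Gaussian noise. The bounds for the mean threshold require an unbiased threshold estimate, which a finite Markov chain provides only approximately. Theorem~\ref{thm:oracle} assumes exact evaluation and maximization of the acquisition, and we have not proved it for \TS{}. We do not know the best powers of $\lambda$ in Theorem~\ref{thm:avg} or in the burn-in \eqref{eq:burn}, nor whether both factors of $\beta$ in Theorem~\ref{thm:free} are needed. Finally, Theorem~\ref{thm:lower} is an average over the prior and makes no claim about an individual path.

\end{document}
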